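# Self-Seeded Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A recalibrated forecast should be well calibrated, and it should be determined by the data. For modular conformal calibration, Marx et al. (2022) bound the calibration error by $(1+\lambda)/(n+1)$ when the $n$ calibration scores are i.i.d. and absolutely continuous. Zero error is known to be attainable with randomization. We give a deterministic, permutation-invariant interpolation algorithm with continuous output that keeps their bound and, under the same assumptions, has error $e^{-\omega(n)}$. For log-concave scores the error is uniformly $e^{-\Omega(n\log n)}$, and it is below $10^{-11}$ at $n=41$. A variant also has error $n^{-\omega(1)}$ for every atomless score distribution. We prove that no deterministic, permutation-invariant algorithm improves on the rates $e^{-\omega(n)}$ and $n^{-\omega(1)}$.

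## 1. Introduction

Probabilistic forecasts are used to set doses, reserves and safety margins. These uses require calibration: the outcome should fall below the predicted 90% quantile 90% of the time. They often also require that two analysts who hold the same data report the same forecast.

Existing recalibration methods trade one requirement against the other. Conformal calibration (Vovk et al., 2020) has zero calibration error, but its output depends on a random draw. Isotonic calibration (Kuleshov et al., 2018) uses no randomness, but is only approximately calibrated. Marx et al. (2022) placed both methods in one framework, *modular conformal calibration* (MCC). Their main theorem gives error $\epsilon$ from $O(1/\epsilon)$ samples.

The rate $1/n$ looks like a natural limit without randomization, since a test score has only $n+1$ possible ranks. We therefore ask: *how well calibrated can a forecast be if it is determined by the dataset alone?*

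The gaps between calibration scores turn out to contain enough randomness to replace the random draw almost perfectly. We make three contributions.

1. We introduce *self-seeded calibration*, an MCC algorithm with no randomization or tuning parameters. Under the assumptions of Marx et al., its error decays faster than every exponential. For log-concave scores, $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ samples give error $\epsilon$.
2. We weaken absolute continuity to the absence of ties, and obtain an error that decays faster than every power of $n$.
3. We prove matching lower bounds for absolutely continuous and for atomless scores. For log-concave scores, we match the order of the exponent among algorithms with a weak Lipschitz property.

## 2. Background

An MCC algorithm has three parts. A base predictor $f$ is trained on separate data. A calibration score $\varphi(f(x),y)$ is increasing in the label $y$. An interpolation algorithm $\psi$ maps the scores $S_i=\varphi(f(X_i),Y_i)$, $i\le n$, to a nondecreasing function $q:\mathbb R\to[0,1]$. The forecast is $H[x](y)=q(\varphi(f(x),y))$.

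The calibration scores and the test score $S_*$ are i.i.d. with law $P$. Since $H[X_*](Y_*)=q(S_*)$, the base predictor and the score affect calibration only through $P$. We write $S_{(1)}<\dots<S_{(n)}$ for the sorted calibration scores. An algorithm is specified for all sample sizes, and $q(s)$ is jointly Borel in $s$, the scores and any internal randomness.

**Calibration.** We use the notion of calibration studied by Marx et al.

**Definition 1.** The calibration error is
$$\operatorname{err}_n(\psi,P)=\sup_{p\in[0,1]}\big|\Pr(q(S_*)\le p)-p\big|,$$
where the probability includes the draw of the calibration set.

**Definition 2.** An algorithm is *$\lambda$-accurate* if $|(n+1)q(S_{(i)})-i|\le\lambda$ for all $i$ whenever the scores are distinct. It is *reproducible* if it is deterministic and invariant to permutations of the scores.

Theorem 1 of Marx et al. states that $\operatorname{err}_n\le(1+\lambda)/(n+1)$ if $\psi$ is $\lambda$-accurate and $P$ is absolutely continuous.

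Permutation invariance matters in Definition 2. Without it, the order of the rows could serve as the random draw (see Ramdas and Manole, 2023), and shuffling the dataset would change the forecast.

**Related Work.** Randomized conformal predictive distributions are exactly calibrated step functions (Vovk et al., 2020). Tudor et al. (2026) give finite-sample calibration bounds for tail-corrected, quantile-matched and continuous versions. For reproducible algorithms under absolute continuity alone, the best guarantees we know are of order $1/n$.

The closest faster rates concern prediction limits at a fixed level for smooth densities. Linear interpolation has coverage error $O(n^{-2})$ (Beran and Hall, 1993). Interpolating among more order statistics gives $O(n^{-3})$ and further fixed powers of $n$ (Hall and Rieck, 2001). Our rate is superexponential, holds uniformly over levels, and needs no smoothness.

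We borrow several ideas. Extracting fair randomness from samples of an unknown law goes back to von Neumann (1951), and the equidistribution of sums modulo one is classical (Lévy, 1939). Gurevich and Vovk (2017) discuss secondary statistics as an alternative to randomized p-values. Ramsey's theorem is a standard way to reduce an algorithm to a rank-based one (Moran et al., 1985), and Gui et al. (2026) use it for online conformal prediction.

## 3. Self-Seeded Calibration

We first explain the idea in a simple case, and then state the algorithm and its guarantee.

### 3.1 Warm-up

Suppose that the scores are uniform on an unknown interval.

1. Let $J$ be the number of calibration scores below $S_*$. Conformal calibration reports $(J+U)/(n+1)$, which is uniform if the *seed* $U$ is uniform given $J$.
2. Given its two neighbors, a sorted score is uniform between them. Its relative position is therefore a perfect seed, provided that the test score falls elsewhere.
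3. We do not know where the test score will fall, so we add the relative positions of every second score, modulo one. One independent uniform term makes the whole sum uniform.

For other densities, each term is only approximately uniform. Addition modulo one *multiplies* the distances from uniformity, and there are about $n/2$ terms.

### 3.2 Components of the Algorithm

Let $n\ge7$ and $m=\lfloor(n-1)/2\rfloor$. Ties have probability zero throughout, so on tied inputs we return any fixed continuous CDF.

**Seed.** For $l=1,\dots,m$, *block* $l$ is the interval $(S_{(2l-1)},S_{(2l+1)})$. Put
$$R_l=\frac{S_{(2l)}-S_{(2l-1)}}{S_{(2l+1)}-S_{(2l-1)}},\qquad T=\sum_{l=1}^mR_l .$$

**Step interpolator.** Fix $u\in(0,1)$, and let $S_{(0)}=-\infty$ and $S_{(n+1)}=\infty$. Set $q^0_u(s)=(j+u)/(n+1)$ on $(S_{(j)},S_{(j+1)})$, and $q_u^0(S_{(j)})=j/(n+1)$.

**Continuous interpolator.** To remove the jumps, we let nearby scores share their ranks. For $s\in(S_{(j)},S_{(j+1)})$, insert $s$ among the scores to get $z_0<\dots<z_n$, with $z_j=s$. For $1\le k\le n$, put
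$$c_k=\frac1{z_k-z_{k-1}},\qquad w_k=\frac{c_k}{2(c_{k-1}+c_k+c_{k+1})},$$
and put $c_k=w_k=0$ for all other $k$. Then $w_j+w_{j+1}\le1/2$. Let $\mu_j$ be the distribution with density
$$w_j\mathbf 1_{[j-1,j)}+(1-w_j-w_{j+1})\mathbf 1_{[j,j+1)}+w_{j+1}\mathbf 1_{[j+1,j+2)} .$$
Define $(n+1)q^1_u(s)$ to be the $u$-quantile of $\mu_j$. At the scores, set $q_u^1(S_{(j)})=(j-1+2u)/(n+1)$, as conformal predictive distributions do.

**Proposition 1.** *The function $q^1_u$ is continuous, strictly increasing and piecewise rational. Apart from finitely many points its derivative is positive, and between consecutive scores*
$$(q_u^1)'\ \ge\ \frac{2u(1-u)}{(1+\kappa/4)^2}\cdot\frac1{(n+1)g}.$$
*Here $g$ is the length of the gap, and $\kappa$ is the ratio of $g$ to the length of the shorter adjacent gap.*

The last factor is the density of linear interpolation, so the two log-likelihoods can be compared directly.

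> **Algorithm 1: Self-Seeded Calibration**
>
> **Input:** predictor $f$, score $\varphi$, calibration data, and $\lambda\in\{0,1\}$.
>
> 1. Sort the calibration scores and compute $T$.
> 2. Let $U$ be the fractional part of $T$, or $1/2$ if $T$ is an integer.
>
> **Return:** $H[x](y)=q^\lambda_U(\varphi(f(x),y))$.

Our general rate needs only a density. For explicit constants we use a Lipschitz form of a condition of Csörgő and Révész (1978).

**Definition 3.** A law with CDF $F$ and density $\rho$ is *$\gamma$-regular* if $\{\rho>0\}$ is an open interval on which
$$|\log\rho(t)-\log\rho(s)|\le\gamma\,|\operatorname{logit}F(t)-\operatorname{logit}F(s)| .$$

Every log-concave density is $1$-regular, because $\rho/F$ is nonincreasing and $\rho/(1-F)$ is nondecreasing (Bagnoli and Bergstrom, 2005). Student laws and finite Gaussian mixtures are $\gamma$-regular for some finite $\gamma$.

**Theorem 1.** *Algorithm 1 is reproducible and $\lambda$-accurate, and $\operatorname{err}_n\le(1+\lambda)/(n+1)$ for every atomless $P$. In addition:*

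*(a) For every absolutely continuous $P$,*
$$\lim_{n\to\infty}\operatorname{err}_n^{1/n}=0 .$$

*(b) For every $\gamma$-regular $P$ and every $n\ge7$,*
$$\operatorname{err}_n\le\frac6{n+1}\Big(\frac{5\gamma}{m}\Big)^{m-2}.$$

*(c) If $P$ has a piecewise constant density with at most $m-3$ jumps, then $\operatorname{err}_n=0$.*

All proofs are in Appendix A. Table 1 evaluates the bounds for small calibration sets.

| $n$ | 21 | 41 | 101 |
|---|---|---|---|
| Marx et al., $\lambda=0$ | $4.5\times10^{-2}$ | $2.4\times10^{-2}$ | $9.8\times10^{-3}$ |
| Theorem 1(b) | $1.1\times10^{-3}$ | $2.1\times10^{-12}$ | $5.9\times10^{-50}$ |

*Table 1. Guaranteed calibration error for log-concave scores.*

## 4. Choosing the Interpolator and the Seed

### 4.1 The Interpolator

The step interpolator keeps the worst-case bound $1/(n+1)$. The continuous interpolator provides a density, with worst-case bound $2/(n+1)$.

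Like conformal calibration, both leave a total mass of $1/(n+1)$ at $\pm\infty$, which the MCC framework permits. To obtain limits $0$ and $1$, one can alter $H[x](y)$ for $|y|>B$. This adds at most $\Pr(|Y|>B)$ to the error. With $B=e^{n^2}$, the addition is $e^{-\Omega(n^2)}$ whenever $Y$ has a finite moment of some positive order.

Under absolute continuity alone, both compromises are necessary for any rate $o(1/n)$.

**Proposition 2.** *Let $\psi$ be any interpolation algorithm, possibly randomized. Suppose that either (i) its output always satisfies $q(+\infty)=1$, or (ii) its output is always continuous and it is $\lambda$-accurate for a fixed $\lambda<1$. Then there are $c>0$ and an absolutely continuous $P$ with $\operatorname{err}_n\ge c/(n+1)$ for infinitely many $n$.*

In particular, no sharper analysis of isotonic calibration could give Theorem 1(a). For continuous forecasts, $\lambda=1$ is exactly the threshold at which the rate $1/n$ can be beaten.

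### 4.2 The Seed

If $P$ is singular, relative positions need not be nearly uniform. We can then use the numbers of scores that fall in fixed cells.

Fix an enumeration of the rationals, and let $M=\lceil\log\log n\rceil$. The first $M-1$ rationals cut $\mathbb R$ into $M$ cells. Let $t_1<\dots<t_M$ be the first $M$ primes above $n^{1/5}$, and let $g_n=1/t_c$ on cell $c$. With $h=2\lfloor m/2\rfloor+1$, define
$$T'=\sum_{l\le m/2}R_l+\sum_{i>h}g_n(S_{(i)}).$$

**Theorem 2.** *With $T'$ in place of $T$, Algorithm 1 remains reproducible and $\lambda$-accurate, and Theorem 1(a) still holds. For every atomless $P$, we have $\operatorname{err}_n\le(1+\lambda)/(n+1)$ and*
$$n^A\operatorname{err}_n\to0\quad\text{for every }A>0 .$$

## 5. The Limits of Reproducible Calibration

The convergence in Theorems 1(a) and 2 depends on $P$. We now show that this dependence is unavoidable and that both rates are optimal. Write $\Phi_n(s_0,\dots,s_n)=\psi(s_1,\dots,s_n)(s_0)$.

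**Theorem 3.** *Let $\psi$ be reproducible, and let $(\epsilon_n)$ be a positive sequence.*

*(a) For every $n$, the supremum of $\operatorname{err}_n$ over absolutely continuous $P$ is at least $1/(2(n+1))$.*

*(b) If $\epsilon_n^{1/n}\to0$, some absolutely continuous $P$ has $\operatorname{err}_n\ge\epsilon_n$ infinitely often.*

*(c) If $n^A\epsilon_n\to0$ for every $A$, some atomless $P$ has $\operatorname{err}_n\ge\epsilon_n$ infinitely often.*

*(d) Let $n\ge2$ and $A>0$. Suppose that $\Phi_n$ is $n^A$-Lipschitz in the sup norm on some product of $n+1$ disjoint subintervals of $[0,1]$ of length $n^{-A}$. Then some log-concave $P$ has $\operatorname{err}_n\ge e^{-C_An\log n}$, where $C_A$ depends only on $A$.*

By (b) and (c), the algorithm of Theorem 2 is optimal on both classes at once. Having a density and having no ties give the same bound of order $1/n$, but they lead to different optimal rates.

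Algorithm 1 meets the hypothesis of (d) with $A=3$ for large $n$. To see this, take equally spaced points with the test point first, and move $S_{(2)}$ so that $R_1=3/4$. Within distance $n^{-3}$ of this configuration, $T$ stays away from the integers and $\Phi_n$ is $O(n^2)$-Lipschitz. The order $n\log n$ of the exponent in Theorem 1(b) is therefore optimal for log-concave scores among such algorithms.

## 6. Discussion

For i.i.d. data, giving up randomization costs far less calibration than the rate $1/n$ suggests. Our guarantees average over the calibration set, as in Definition 1, and do not improve calibration conditional on that set. They also use independence beyond exchangeability. Scores with ties and dependent data are natural next cases.

## Appendix A. Proofs

For atomless $P$, let $Z_0<\dots<Z_n$ be all $n+1$ scores in order, and let $J=\#\{i:S_i<S_*\}$. Then $S_*=Z_J$, and $J$ is uniform on $\{0,\dots,n\}$ and independent of $Z$.

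We use the *Markov property* of order statistics (David and Nagaraja, 2003, Ch. 2). Given the $Z_k$ at a fixed set of ranks, the remaining points in each resulting interval are distributed as a sorted i.i.d. sample from $P$ conditioned on that interval. Different intervals are independent.

We also note that every interval $I\subseteq[0,1]$ satisfies
$$\big|\Pr(q(S_*)\in I)-|I|\big|\le2\operatorname{err}_n.\tag{1}$$

### A.1 Proof of Proposition 1

On $(S_{(j)},S_{(j+1)})$, write $a=w_j$ and $b=w_{j+1}$ as functions of $s$. Then $(n+1)q_u^1=j+G$, where
$$G=\begin{cases}u/a-1,&u<a,\\ (u-a)/(1-a-b),&a\le u\le1-b,\\ 2-(1-u)/b,&u>1-b.\end{cases}$$
From the definition of the weights, $a'<0$ unless $j=0$, in which case $a=0$. Likewise $b'>0$ unless $j=n$, in which case $b=0$. In the three cases, $G'$ equals
$$\frac{u|a'|}{a^2},\qquad\frac{(1-b-u)|a'|+(u-a)b'}{(1-a-b)^2},\qquad\frac{(1-u)b'}{b^2},$$
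and each is positive. The formulas for $G$ agree where the cases meet.

At a finite left endpoint, $(a,b)\to(1/2,0)$ and $G\to2u-1$. At a finite right endpoint, $(a,b)\to(0,1/2)$ and $G\to2u$. These limits match the assigned values, so $q_u^1$ is continuous and strictly increasing.

In a finite gap, put $x=s-S_{(j)}$. Then
$$|a'|=\frac{g+c_{j-1}(g-x)^2}{2\big(g+c_{j-1}x(g-x)\big)^2}\ge\frac1{2g(1+\kappa/4)^2},$$
and the same lower bound holds for $b'$. Since $a,b\le1/2$, each expression for $G'$ is at least $4u(1-u)\min(|a'|,b')$. ∎

### A.2 Reduction to the Seed

**Lemma 1.** *Let $P$ be atomless, let $U\in(0,1)$ be a function of the calibration scores, and let $q=q_U^\lambda$. Then $\operatorname{err}_n\le(1+\lambda)/(n+1)$. Suppose that a $\sigma$-field $\mathcal G$ determines $J$, $S_*$ and those of $S_{(J-1)},\dots,S_{(J+2)}$ that exist. With $\Delta=\sup_{u\in[0,1]}|\Pr(U\le u\mid\mathcal G)-u|$,*
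$$\operatorname{err}_n\le\min\Big\{\mathbb E\Delta,\ \frac{1+2\lambda}{n+1}\max_j\mathbb E[\Delta\mid J=j]\Big\}.$$

*Proof.* For $\lambda=1$, form $\mu_0,\dots,\mu_n$ from $Z$. For $\lambda=0$, let $\mu_j$ be uniform on $[j,j+1]$. In both cases $(n+1)q(S_*)$ is the $U$-quantile of $\mu_J$, and lies in $[J-\lambda,J+1+\lambda]$. It is thus within $1+\lambda$ of $J+W$, where $W$ is an independent uniform variable on $[0,1]$. As $J+W$ is uniform on $[0,n+1]$, this gives the first bound, which is that of Marx et al.

Next, $\sum_j\mu_j$ is Lebesgue measure on $[0,n+1]$. Indeed, for $\lambda=1$ its density on $[k,k+1)$ is $w_k+(1-w_k-w_{k+1})+w_{k+1}=1$.

Fix $p$, and put $t=(n+1)p$ and $u_p=\mu_J((-\infty,t])$. Then $u_p$ is $\mathcal G$-measurable, and averaging over $J$ gives $\mathbb Eu_p=p$. Since $q(S_*)\le p$ exactly when $U\le u_p$,
$$\Pr(q(S_*)\le p)-p=\mathbb E\big[\Pr(U\le u_p\mid\mathcal G)-u_p\big].$$
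The integrand is at most $\Delta$ in absolute value. It vanishes when $u_p\in\{0,1\}$, and hence unless $t-1-\lambda<J<t+\lambda$. At most $1+2\lambda$ integers lie in that range. ∎

### A.3 Proof of Theorem 1

Reproducibility and accuracy follow from the definitions, and Lemma 1 gives the worst-case bound. Now let $P$ have density $\rho$. When $P((s,t))>0$, put
$$d(s,t)=\int_s^t\Big|\frac{\rho(x)}{P((s,t))}-\frac1{t-s}\Big|\,dx\le2,$$
and let $D_l=d(S_{(2l-1)},S_{(2l+1)})$.

Call block $l$ *free* if $2l\notin\{J-1,\dots,J+2\}$. At least $m-2$ blocks are free, and the three scores of a free block are consecutive in $Z$. Let $\mathcal G$ reveal $J$ and all of $Z$ except the middle scores of the free blocks. It satisfies the hypothesis of Lemma 1.

By the Markov property, the free $R_l$ are independent given $\mathcal G$. Their densities are $1+h_l$, with $\int h_l=0$ and $\|h_l\|_1=D_l$. The other $R_l$ are $\mathcal G$-measurable. For mean-zero functions on $\mathbb R/\mathbb Z$,
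$$(1+h)*(1+\tilde h)=1+h*\tilde h,\qquad\|h*\tilde h\|_1\le\|h\|_1\|\tilde h\|_1 .$$
Adding further independent terms cannot increase the distance from uniformity. Hence every nonempty set $\mathcal A$ of free blocks satisfies
$$\Delta\le\tfrac12\prod_{l\in\mathcal A}D_l.\tag{2}$$

**Part (a).** Let $\Pi_n$ be the maximum of $\prod_{l\in\mathcal A}D_l$ over all sets of at least $n/5$ blocks. For large $n$, Lemma 1 and (2) give $\operatorname{err}_n\le\mathbb E\Pi_n$.

Fix $\eta\in(0,1)$. At every Lebesgue point $s$ of $\rho$ with $\rho(s)>0$, we have $d(s,t)\to0$ as $t\downarrow s$. So there are $k$ and a Borel set $B\subseteq[-k,k]$ with $P(B)\ge1-\eta$ such that $d(s,t)\le\eta$ whenever $s\in B$ and $s<t\le s+1/k$.

At most $2k^2+1$ blocks start in $B$ and are longer than $1/k$. The probability that at least $n/10$ calibration scores lie outside $B$ is at most $2^n\eta^{n/10}$. Outside that event, every product in the definition of $\Pi_n$ has at least $n/10-2k^2-1$ factors bounded by $\eta$. Since all factors are at most $2$,
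$$\mathbb E\Pi_n\le4^n\eta^{n/10}+2^n\eta^{n/10-2k^2-1}.$$
Thus $\limsup(\mathbb E\Pi_n)^{1/n}\le4\eta^{1/10}$. Let $\eta\to0$.

**Part (b).** Let $v_l$ be the oscillation of $\log\rho$ on block $l$. On that block, the probability densities $\rho_\theta\propto\rho^\theta$ satisfy $\partial_\theta\rho_\theta=\rho_\theta(\log\rho-\mathbb E_\theta\log\rho)$. The $L^1$ norm of this derivative is at most the standard deviation of $\log\rho$ under $\rho_\theta$, which is at most $v_l/2$. Integrating over $\theta\in[0,1]$ and using regularity gives
$$D_l\le\frac{v_l}2\le\frac\gamma2(x_l+y_l),$$
where
$$x_l=\log\frac{F(S_{(2l+1)})}{F(S_{(2l-1)})},\qquad y_l=\log\frac{1-F(S_{(2l-1)})}{1-F(S_{(2l+1)})}.$$

Condition on $J=j$, and fix a set $\mathcal A$ of $m-2$ free blocks. By Rényi's representation (David and Nagaraja, 2003, Ch. 2), the variables $i\log(F(Z_i)/F(Z_{i-1}))$, $1\le i\le n$, are independent standard exponentials. A sum of two of them has $L^2$ norm $\sqrt6$. So the $x_l$, $l\in\mathcal A$, are independent, with $\|x_l\|_2\le\sqrt6/(2l-1)$. By reflection, the $y_l$ are independent, with $\|y_l\|_2\le\sqrt6/(n-2l)\le\sqrt6/(2m-2l+1)$.

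Expanding the product and applying Cauchy–Schwarz to each term gives
$$\mathbb E\prod_{l\in\mathcal A}\frac{x_l+y_l}2\le\prod_{l\in\mathcal A}\frac{\|x_l\|_2+\|y_l\|_2}2\le\prod_{l\in\mathcal A}\alpha_l,\qquad\alpha_l=\frac{\sqrt6\,m}{(2l-1)(2m-2l+1)}.$$
Concavity gives $\log(2l-1)\ge\frac12\int_{2l-2}^{2l}\log x\,dx$, so $\prod_{l\le m}(2l-1)\ge(2m/e)^m$. Hence $\prod_{l\le m}\alpha_l\le(\sqrt6e^2/(4m))^m$. Each of the two omitted factors is at least $\sqrt6/m$. By (2),
$$\mathbb E[\Delta\mid J=j]\le\frac{e^4}{32}\Big(\frac{\sqrt6e^2\gamma}{4m}\Big)^{m-2}\le2\Big(\frac{5\gamma}m\Big)^{m-2}.$$
Lemma 1 gives the claim.

**Part (c).** Some free block contains no jump. It has $D_l=0$, so $\Delta=0$. ∎

### A.4 Proof of Theorem 2

Reproducibility, accuracy and the worst-case bound follow as before. For absolutely continuous $P$, hide only the middle scores of the free blocks with $l\le m/2$. The second sum in $T'$ is then $\mathcal G$-measurable, and at least $n/5$ blocks are available for large $n$. The proof of Theorem 1(a) applies unchanged.

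Now let $P$ be atomless. Let $\mathcal G$ reveal $J$, $S_*$, and the $S_{(i)}$ with $i\le h$ or $J-1\le i\le J+2$. The first sum in $T'$ is $\mathcal G$-measurable. The hidden scores occupy at most two intervals between revealed values or $+\infty$. For large $n$, one of these, $I$, contains at least $n/5$ hidden scores. Given $\mathcal G$, they form an i.i.d. sample from $\nu=P(\cdot\mid I)$, independent of the other hidden scores.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(I)\ge1/10$ except with probability $2e^{-n/200}$. We work on this $\mathcal G$-measurable event.

Let $\delta_n$ be the largest $P$-mass of a cell. It tends to zero because $P$ is atomless. Call a cell *heavy* if its $\nu$-mass is at least $1/(2M)$. Heavy cells have total $\nu$-mass at least $1/2$, so there are at least $1/(20\delta_n)\to\infty$ of them.

Fix an integer $A\ge1$. An integer $1\le k\le n^A$ is divisible by at most $5A$ of the primes $t_c$. For large $n$ and every such $k$, there are therefore heavy cells $c\ne c'$ with $t_c\nmid k$. The number $k/t_c-k/t_{c'}$ is not an integer, so its distance from $\mathbb Z$ is at least $t_M^{-2}$. Using $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$, we get
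$$\big|\mathbb E_\nu e^{2\pi ikg_n}\big|^2=1-\sum_{c,c'}\nu(c)\nu(c')\Big(1-\cos2\pi\Big(\frac k{t_c}-\frac k{t_{c'}}\Big)\Big)\le1-\frac4{M^2t_M^4}.$$
Bertrand's postulate gives $t_M\le2^Mn^{1/5}=n^{1/5+o(1)}$. Hence, uniformly in $k\le n^A$,
$$\big|\mathbb E[e^{2\pi ikT'}\mid\mathcal G]\big|\le\exp(-n^{1/5-o(1)}).$$

The Erdős–Turán inequality states that a probability measure $\mu$ on $\mathbb R/\mathbb Z$ differs from the uniform measure on any arc by at most $C(1/L+\sum_{k=1}^L|\hat\mu(k)|/k)$. With $L=n^A$, this is $O(n^{-A})$. Moving the atom at $0$ to $1/2$ at most doubles the bound. Thus $\mathbb E\Delta=O(n^{-A})$ for every $A$, and Lemma 1 finishes the proof. ∎

### A.5 Proof of Proposition 2

We use the following *category principle*. The absolutely continuous laws form a complete metric space under total variation, and $\operatorname{err}_n$ is $(n+1)$-Lipschitz on it. Suppose that every nonempty open set contains, for arbitrarily large $n$, a law with $\operatorname{err}_n>\epsilon_n$. Then each set $\bigcup_{n\ge n_0}\{\operatorname{err}_n>\epsilon_n\}$ is open and dense. By Baire's theorem, a single law has $\operatorname{err}_n>\epsilon_n$ infinitely often.

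Put $N=n+1$, and let $P$ have a compactly supported density. Such laws are dense. It therefore suffices to find an absolutely continuous law within distance $1/N$ of $P$ whose error exceeds $c/N$, with $c$ independent of $P$ and $n$.

**Case (i).** Take $(1-1/N)P+\nu/N$, with $\nu$ uniform on $[x,x+1]$. With probability at least $1/(eN)$, the test score is the only draw from $\nu$. Given this event, $q(S_*)\to1$ in probability as $x\to\infty$. Taking $p$ close to $1$ and then $x$ large gives $\operatorname{err}_n>1/(3N)$.

**Case (ii).** Fix $\lambda'\in(\lambda,1)$, and let $I=[(n-\lambda')/N,(n+\lambda')/N]$. Let $\nu$ be uniform on an interval $[x,x+r]$ to the right of the support of $P$. For samples from a mixture of $P$ and $\nu$, define
$$a_k=N\Pr\big(q(S_*)\in I\mid\text{exactly $k$ of the $N$ scores come from }\nu\big).$$
This does not depend on the mixture weight. By accuracy and monotonicity, $q(S_*)\in I$ requires $J\ge n-2$. Hence $a_k\le3$.

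We claim that some $x,r$ give $a_2\ge1+\lambda'$. Given $k=2$, with probability $2/N$ the two draws from $\nu$ are $S_{(n)}$ and $S_*$. Condition on this, and draw $x$ uniformly from a unit interval to the right of the support. The pair $(S_{(n)},S_*)=(x+rW_1,x+rW_2)$, with $W_1,W_2$ uniform, is within total variation $r$ of $(x,x+r(W_2-W_1))$. For the latter pair, $q$ does not depend on $r$. By continuity, as $r\to0$ the value $q(S_*)$ tends to $q(S_{(n)})$, which is interior to $I$. The average of $a_2$ over $x$ therefore has lower limit at least $2$, which proves the claim.

Let $P_\tau=(P+\tau\nu/N)/(1+\tau/N)$, and define
$$\Lambda(\tau)=\sum_k\binom Nk\Big(\frac\tau N\Big)^k(a_k-2\lambda').$$
By (1), $|\Lambda(\tau)|\le2Ne^\tau\operatorname{err}_n(\psi,P_\tau)$. The coefficient of $\tau^k$ is at most $3/k!$ in absolute value, and that of $\tau^2$ is at least $(1-\lambda')/4$. For $\tau=(1-\lambda')/24$,
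$$\Lambda(2\tau)-2\Lambda(\tau)+\Lambda(0)\ge\tfrac12(1-\lambda')\tau^2-6\tau^3=\tfrac14(1-\lambda')\tau^2 .$$
So one of $P_0,P_\tau,P_{2\tau}$ has error above $c/N$, where $c$ depends only on $\lambda'$. ∎

### A.6 Proof of Theorem 3

We use the product Ramsey theorem (Graham et al., 1990, Ch. 5). Fix $n_1,\dots,n_K$, an integer $L$, and a number of colors. Take $K$ sufficiently large disjoint finite groups of points, and color every set that has exactly $n_k$ points in group $k$ for each $k$. Then one can keep $L$ points of each group so that all remaining such sets have the same color.

**Lemma 2.** *Let $P$ be absolutely continuous on $[0,1]$, and suppose that $P^{\otimes d_i}(C_i)>\theta_i$ for finitely many Borel sets $C_i$. There is an integer $K$ with the following property. For every $n$ and every $\theta<(n+1)^{-1}(n+2)^{1-K}$, some absolutely continuous $P'$ on $[0,1]$ satisfies the same inequalities and*
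$$P'^{\otimes(n+1)}(\Phi_n\in I)>|I|+\theta$$
*for some interval $I\subseteq[0,1]$. If there are no sets $C_i$, one can take $K=1$.*

*Proof.* Draw $x_1,\dots,x_K$ independently from $P$. Call a tuple of $d_i$ distinct indices *good for $C_i$* if the corresponding point is a Lebesgue density point of $C_i$. By the density theorem and the law of large numbers for U-statistics, the number of good tuples divided by $K^{d_i}$ tends in probability to $P^{\otimes d_i}(C_i)$. Fix $K$ and distinct $x_k\in(0,1)$ for which each of these ratios exceeds $\theta_i$.

Now fix $n$, a large $L$, and a partition of $[0,1]$ into finitely many bins of length at most $\eta$. Let $(n_1,\dots,n_K)$ be a most likely count vector for $n+1$ uniform draws from $K$ groups. Its probability is at least $(n+2)^{1-K}$. Let $N$ be the group size required by the Ramsey theorem, with one color per bin.

Form group $k$ by drawing $N$ points uniformly from $(x_k-r,x_k+r)$. For small $r$, a union bound shows that with positive probability both of the following hold. The second holds almost surely.

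- For each tuple of indices good for $C_i$, every choice of one point from each corresponding group lies in $C_i$.
- Every tuple of distinct drawn points is a density point of each set $C_i$ or $\Phi_n^{-1}(\text{bin})$ that contains it.

Fix such groups. Color each set with counts $(n_1,\dots,n_K)$ by the bin containing $\Phi_n$, taking the smallest point as the test score. Permutation invariance makes this well defined. Keep $L$ points per group so that the color is always the same bin $I$.

Let $P'$ be uniform on the union of the $r'$-neighborhoods of the $KL$ kept points, and let $r'\to0$. By the two properties, the lower limit of $P'^{\otimes d_i}(C_i)$ is at least the fraction of good tuples, which exceeds $\theta_i$.

Finally, consider the event that the $n+1$ scores have counts $(n_1,\dots,n_K)$, lie in distinct neighborhoods, and have $S_*$ as their minimum. Its probability is at least
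$$(n+2)^{1-K}\Big(1-\frac{(n+1)^2}L\Big)\frac1{n+1}.$$
Given this event, $\Phi_n\in I$ with probability tending to one. Choosing $L$ large and $\eta$ small proves the lemma. ∎

**Part (a).** Apply Lemma 2 with $K=1$, and use (1).

**Part (b).** Fix an absolutely continuous $P$ and $\delta\in(0,1)$. Put $\zeta_n=(\delta/e)^{n+1}/(n+1)$, and partition $[0,1]$ into finitely many bins of length at most $\zeta_n/4$. For some bin $I$, the set $\Phi_n^{-1}(I)$ has a density point with distinct coordinates. It therefore fills at least half of some product $I_0\times\dots\times I_n$ of disjoint intervals.

Let $P'$ be the mixture that gives weight $1-\delta$ to $P$ and weight $\delta/(n+1)$ to the uniform law on each $I_k$. With probability $n!(\delta/(n+1))^{n+1}\ge\zeta_n$, the test score comes from component $I_0$ and the calibration scores come from $I_1,\dots,I_n$ in some order. Permutation invariance and (1) give $\operatorname{err}_n(\psi,P')\ge\zeta_n/8$. This exceeds $\epsilon_n$ for large $n$, and $P'$ is within $\delta$ of $P$. The category principle gives the claim.

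**Part (c).** We build laws $P_k$ and a growing finite list of strict inequalities for closed sets. Start with the uniform law $P_0$ and the empty list.

At stage $k$, apply Lemma 2 to $P_{k-1}$ and the current list to obtain $K$. Choose a sample size $n(k)>k$ for which $\theta=2\epsilon_{n(k)}$ is admissible. The lemma gives $P_k$ and an interval $I_k$. By inner regularity, some closed set $C_k\subseteq\Phi_{n(k)}^{-1}(I_k)$ satisfies
$$P_k^{\otimes(n(k)+1)}(C_k)>|I_k|+2\epsilon_{n(k)}.$$
Also, $P_k^{\otimes2}\{|s-t|\ge r_k\}>1-1/k$ for some $r_k>0$. Add both inequalities to the list.

Let $P$ be a weak subsequential limit of the $P_k$. All listed sets are closed, so by the portmanteau theorem $P$ satisfies every listed inequality with $\ge$ in place of $>$. The second family shows that $P$ is atomless. The first family and (1) give $\operatorname{err}_{n(k)}\ge\epsilon_{n(k)}$ for all $k$.

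**Part (d).** Shrink the given intervals to $[x_i,x_i+r]$, where $r=n^{-A}/(2(n+1))$ and $i=0,\dots,n$. On their product, $\Phi_n$ takes values in an interval $I\subseteq[0,1]$ of length at most $1/(2(n+1))$.

Fix a $C^2$ probability density $\beta$ on $\mathbb R$ supported in $[0,1]$, and $c\in(0,1]$ with $c|\beta''|\le12$. The function $\beta_i(s)=cr^2\beta((s-x_i)/r)$ has mass $w=cr^3$. For $B\subseteq\{0,\dots,n\}$, define on $[0,1]$
$$\rho_B(s)=6s(1-s)+\sum_{i\in B}\beta_i(s).$$
This function is concave and has mass at most $2$. Its normalization $P_B$ is therefore log-concave. By inclusion–exclusion,
$$\sum_B(-1)^{n+1-|B|}\rho_B^{\otimes(n+1)}=\sum_\sigma\beta_{\sigma(0)}\otimes\dots\otimes\beta_{\sigma(n)},$$
where $\sigma$ ranges over the permutations of $\{0,\dots,n\}$.

Integrate $\mathbf 1\{\Phi_n\in I\}-|I|$ against both sides. For the $n!$ permutations that fix $0$, the indicator equals one. So the right side is at least $w^{n+1}(n!-(n+1)!\,|I|)\ge w^{n+1}/2$. By (1), the left side is at most $2\cdot4^{n+1}\max_B\operatorname{err}_n(\psi,P_B)$. Hence
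$$\max_B\operatorname{err}_n(\psi,P_B)\ge\tfrac14(w/4)^{n+1}\ge e^{-C_An\log n}.\qquad∎$$
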